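# A direct proof of Lasso-type safe screening for the Fine-Gray competing risks model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PSH-SAFE rule of Wang, Shen, Tan, Zhang, and Li identifies, before fitting, features whose coefficients vanish in the Lasso-penalized Fine-Gray proportional subdistribution hazards (PSH) model. Its published proof uses two dualizations. This article proves the rule, with the same threshold, by comparing two values of the objective function: when a screened coefficient is nonzero, setting it to zero saves more penalty than it can lose in log-likelihood. The proof uses no duality, convexity, derivatives, or optimality conditions. It needs only that the risk-set weights are fixed and nonnegative, with a positive total in each risk set. The same argument proves the adaptive Lasso rule.

**KEYWORDS**
adaptive Lasso, competing risks, exact penalty, Fine-Gray model, safe feature screening

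## 1 | INTRODUCTION

When the Lasso [1] is applied to a very large number of features, much of the computation may be spent on coefficients that end up at zero. Safe feature elimination (SAFE), introduced by El Ghaoui, Viallon, and Rabbani [2], certifies some of these zeros in advance. Ko [3] studied such an elimination condition for the Cox model. For competing risks data, Wang et al [4] obtained the PSH-SAFE rules for the Fine-Gray model [5] under the Lasso and adaptive Lasso [6] penalties.

The purpose of this article is to simplify the proof of their main result [4, Theorem 1]. That proof, which cites Ko for its dual formulation, introduces a matrix of dual variables, uses the subgradient of the $\ell_1$ norm, and computes the conjugate of a weighted log-sum-exp function. It then dualizes a second time to optimize a linear function of the dual matrix. A shorter route can be assembled from the general framework of Ndiaye, Fercoq, and Salmon [7, Proposition 1]: differentiate the log-likelihood, bound the risk-set averages in the score, and apply the subgradient optimality condition. Both routes depend on a characterization of the optimum.

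The proof given here needs no such characterization. Take any coefficient vector and set its $k$th entry $\beta_k$ to zero. The penalty falls by $\lambda|\beta_k|$. A term-by-term comparison shows that the log-likelihood falls by at most $\tau_k|\beta_k|$, where $\tau_k$ is exactly the PSH-SAFE threshold. Hence no vector with $\beta_k\ne0$ is optimal when $\lambda>\tau_k$.

Both ingredients have precedents. That a steep enough penalty enforces a constraint is the exact penalty principle of Eremin and Zangwill; see Clarke [8, Proposition 2.4.3] and the survey by Burke [9]. Term-by-term comparison of exponential sums is also standard, for example in the analysis of the exponential mechanism [10]. The contribution here is the observation that these ideas give the full PSH-SAFE rule. The rule itself is due to Wang et al, and the proof invokes none of the cited results.

Section 2.1 fixes the notation and Section 2.2 states the rules. Section 3 works out two examples, and Section 4 contains closing remarks. The proofs are in Appendices A and B.

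## 2 | SAFE SCREENING FOR THE PENALIZED FINE-GRAY MODEL

### 2.1 | Preliminaries

For subject $i=1,\dots,n$, let $y_i$ be the observed time, $\delta_i$ the indicator that a failure was observed, $\varepsilon_i\in\{1,2\}$ its cause, and $X_i=(x_{i1},\dots,x_{ip})^T$ the covariate vector. Cause 1 is the event of interest, and $D=\{i:\delta_i\varepsilon_i=1\}$ is the set of subjects observed to fail from it. The risk set of $i\in D$ is

$$
R_i=\{j:y_j\ge y_i\}\cup\{j:y_j<y_i,\ \delta_j\varepsilon_j=2\}.
$$

The pseudo log-partial likelihood is

$$
l(\beta)=\sum_{i\in D}\Big[\beta^TX_i-\log\sum_{j\in R_i}\omega_{ij}\exp(\beta^TX_j)\Big],\qquad \beta\in\mathbb R^p, \tag{1}
$$

where $\omega_{ij}$ is the inverse probability of censoring weight of subject $j$ at time $y_i$.

The form of the weights plays no role below. Throughout, they may be any numbers, not depending on $\beta$, such that

$$
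\omega_{ij}\ge0\quad\text{and}\quad\sum_{j\in R_i}\omega_{ij}>0\qquad(i\in D). \tag{2}
$$

The Fine-Gray weights satisfy (2), because they are nonnegative and $\omega_{ii}=1$.

### 2.2 | SAFE rules under the Lasso and adaptive Lasso penalties

For $\lambda\ge0$, the Lasso-PSH problem is

$$
\max_{\beta\in\mathbb R^p}Q(\beta),\qquad Q(\beta)=l(\beta)-\lambda\|\beta\|_1. \tag{3}
$$

For each feature $k$, put

$$
c_k=\sum_{i\in D}x_{ik},\qquad m_k=\sum_{i\in D}\min_{j\in R_i}x_{jk},\qquad M_k=\sum_{i\in D}\max_{j\in R_i}x_{jk},
$$

and

$$
\tau_k=\max(c_k-m_k,\ M_k-c_k). \tag{4}
$$

This is the threshold in Equation (9) of [4]. There the events are numbered from 1 to $f=\sum_iI(\delta_i\varepsilon_i=1)$, and $j\in R_i$ is written $I_{ij}=1$. (The theorem as printed transposes the indices in the definition of $I_{ij}$. Equation (4) follows the definition used in its derivation.)

The following theorem is the main result of [4]. Appendix A gives the new proof.

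**Theorem 1** (Lasso-PSH rule). *Let the weights satisfy (2), and let $\zeta=\{k:\lambda>\tau_k\}$. Every solution $\beta^*$ of (3) has $\beta_k^*=0$ for all $k\in\zeta$.*

Given a fixed initial estimate $\tilde\beta$, the adaptive Lasso-PSH problem is

$$
\max_{\beta\in\mathbb R^p}\Big\{l(\beta)-\lambda\sum_{k=1}^p|\beta_k|/|\tilde\beta_k|\Big\}. \tag{5}
$$

As usual, a coordinate with $\tilde\beta_k=0$ is held at zero and omitted from the penalty. The corresponding rule [4, Theorem 2] is proved in Appendix B.

**Theorem 2** (Adaptive Lasso-PSH rule). *Let the weights satisfy (2). If $\tilde\beta_k\neq0$ and $\lambda/|\tilde\beta_k|>\tau_k$, then every solution $\beta^*$ of (5) has $\beta_k^*=0$.*

## 3 | NUMERICAL EXAMPLES

The two examples below can be checked by hand and are not used in the proofs. Each has a single feature and no censoring, so all weights equal 1.

### 3.1 | Size of the threshold

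Let one subject, with covariate 1, fail from cause 1. Let the other $n-1\ge1$ subjects, with covariate 0, fail from cause 2. Then

$$
l(\beta)=\beta-\log(e^\beta+n-1),\qquad \tau_1=1.
$$

For $0<\lambda<1-1/n$, the solution of (3) is $\beta^*=\log\{(n-1)(1-\lambda)/\lambda\}>0$. Since $n$ is arbitrary, Theorem 1 becomes false if $\tau_k$ is replaced by $\gamma\tau_k$ for any universal constant $\gamma<1$.

### 3.2 | Tied failure times

Theorem 1 allows ties, with each event contributing its own term to (1) and (4). This agrees with the formula for $f$ in [4]. The text there also describes $f$ as a count of unique failure times, which is the same number when there are no ties.

With ties, the count must be by events. Let two subjects with covariate 1 fail together from cause 1, and let a third with covariate 3 fail later from cause 2. Then

$$
l(\beta)=-2\log(2+e^{2\beta}),\qquad c_1=2,\qquad\tau_1=4.
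$$

Counting the common risk set only once in $m_1$ and $M_1$ would give the threshold $\max(2-1,\,3-2)=1$. This is unsafe: $l'(0)=-4/3$, so the solution is nonzero for $1<\lambda<4/3$.

## 4 | DISCUSSION

The direct proof explains the form of the rule. The threshold $\tau_k$ bounds the log-likelihood that feature $k$ can gain per unit of its coefficient, whatever the other coefficients are. The censoring weights do not appear in it because the same weighted sums occur on both sides of the comparison.

The comparison also holds away from the optimum. Let $\beta^\zeta$ be $\beta$ with all entries in $\zeta$ set to zero. Applying inequality (A2) to these entries one at a time gives

$$
Q(\beta^\zeta)-Q(\beta)\ge\sum_{k\in\zeta}(\lambda-\tau_k)|\beta_k|\qquad\text{for all }\beta\in\mathbb R^p. \tag{6}
$$

Thus the full and screened problems have the same supremum and, after padding with zeros, the same solutions. Moreover, if a solver stops at a vector $\beta$ with $Q(\beta)\ge\sup Q-\eta$, then $\sum_{k\in\zeta}(\lambda-\tau_k)|\beta_k|\le\eta$.

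Finally, the proof never uses how the risk sets were formed. It therefore applies to any objective of the form (1) under (2). This includes the Cox partial likelihood with Breslow's treatment of ties, with or without strata and delayed entry.

## APPENDIX A. PROOF OF THEOREM 1

Fix any $\beta\in\mathbb R^p$ and any $k$, and let $\beta^0$ be $\beta$ with its $k$th entry set to zero. For $i\in D$ and $j\in R_i$,

$$
\beta^TX_j=(\beta^0)^TX_j+\beta_kx_{jk}\ \ge\ (\beta^0)^TX_j+\min_{h\in R_i}(\beta_kx_{hk}).
$$

Insert this bound into the exponentials in (1). The weights are nonnegative, and the minimum does not depend on $j$, so it comes out of the logarithm as an additive term. This gives

$$
l(\beta)-l(\beta^0)\ \le\ \beta_kc_k-\sum_{i\in D}\min_{h\in R_i}(\beta_kx_{hk})\ \le\ \tau_k|\beta_k|. \tag{A1}
$$

The second inequality holds because the middle expression equals $|\beta_k|(c_k-m_k)$ if $\beta_k\ge0$, and $|\beta_k|(M_k-c_k)$ if $\beta_k<0$. Since $\|\beta\|_1-\|\beta^0\|_1=|\beta_k|$,

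$$
Q(\beta^0)-Q(\beta)\ \ge\ (\lambda-\tau_k)|\beta_k|. \tag{A2}
$$

If $\lambda>\tau_k$ and $\beta_k\ne0$, the right side is positive, so $\beta$ is not a solution of (3). ∎

## APPENDIX B. PROOF OF THEOREM 2

Let $\beta$ be feasible for (5) with $\beta_k\ne0$, and define $\beta^0$ as in Appendix A. Then $\beta^0$ is also feasible. Passing from $\beta$ to $\beta^0$ lowers the penalty by $\lambda|\beta_k|/|\tilde\beta_k|$ and, by (A1), lowers $l$ by at most $\tau_k|\beta_k|$. When $\lambda/|\tilde\beta_k|>\tau_k$, the objective strictly increases, so $\beta$ is not a solution of (5). ∎
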